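# Combinatorial Bandits with Relative Feedback and Unequal Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimisation from subset-wise rankings when each of $n$ items has its own unknown noise level. Utilities follow a regular location–scale family. Gumbel noise with equal scales gives the multinomial logit (MNL) model, for which Saha and Gopalan (2019) obtained parallel guarantees for learning the best item and the best $k$ items. With unequal scales the two problems separate. We prove that rankings of three items determine their locations and scales up to a common affine map, for every regular noise law. From this we obtain the minimax regret of both problems under full rankings, up to a factor $\sqrt{\ln T}$. For Gumbel noise, $k\ge3$ and top-$m$ feedback, learning the best item costs $\tilde\Theta(\sqrt{nT/m}+T^{2/3})$, whereas learning the best $k$ items from full rankings costs only order $\sqrt T$. For symmetric noise and $k=2$ the order of difficulty is reversed. We also show that, near the MNL model, observing second choices as well as winners reduces the top-$k$ regret from linear to order $\sqrt T$.

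## 1 Introduction

Saha and Gopalan (2019) introduced two online problems in which a learner plays subsets of items, earns their average value, and observes only a ranking. Under *Winner-regret*, it plays up to $k$ items, sees the top $m$, and competes with the best item. Under *Top-$k$-regret*, it plays exactly $k$ items, sees their full ranking, and competes with the best $k$-set. In the MNL model they obtain regret $O(\frac nm\ln T)$ and $O(\frac{n-k}{k}\ln T)$ respectively.

The MNL model makes all items equally noisy. In their example of a panel tasting drinks, it does not allow one drink that divides the panel and another on which everyone agrees. With absolute feedback, bounded differences in variance affect only constants. With relative feedback they can mislead, because a change in an item's variance can imitate a change in its mean.

We ask what becomes of the two problems when each item has its own unknown noise level. The answer depends on whether the noise is *balanced*, meaning that two items of equal value beat each other equally often whatever their scales. Gaussian noise is balanced and Gumbel noise is not. With full rankings, the minimax regrets are as follows, up to a factor $O(\sqrt{\ln T})$.

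| Noise | Winner, $k=2$ | Winner, $k\ge3$ | Top-$k$, $k=2$ | Top-$k$, $k\ge3$ |
|---|---|---|---|---|
| Balanced | $\sqrt{nT}$ | $\sqrt{nT/k}$ | $n^{1/3}T^{2/3}$ | $(n-k)\sqrt{T/(nk)}$ |
| Unbalanced | $T$ | $\sqrt{nT/k}+T^{2/3}$ | $T$ | $(n-k)\sqrt{T/(nk)}$ |

A duel supplies one number, which cannot determine both a difference of means and a ratio of scales. A third item resolves the ambiguity. A Top-$k$ learner with $k\ge3$ already wants to play $k-1$ other items, so it gets such references for free. A Winner learner that is down to two contenders must pay for an inferior item in order to compare them.

Our contributions are the following.

**(1).** We show that three items suffice for stable identification in every regular location–scale model (Thm. 3). The closest earlier result, by Cherapanamjeri et al. (2025), allows correlations but is specific to Gaussian utilities.

**(2).** We determine the minimax Winner-regret (Sec. 3). With Gumbel noise, allowing for unequal scales costs order $\Delta_3\Delta_2^{-2}\ln T$ even when the truth is exactly MNL. Here $\Delta_i$ is the gap of the $i$th best item.

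**(3).** We determine the minimax Top-$k$-regret (Sec. 4). For $k\ge3$, the logarithmic rate of the MNL model is attained, and is optimal, for every regular noise law. The balanced row of the table also holds for the correlated multinomial probit model, which Saha and Gopalan name as a direction for future work.

Related work is discussed in Appendix A, and complete proofs are in Appendices B–D.

## 2 Preliminaries and Problem Statement

**Notation.** Write $[n]=\{1,\dots,n\}$. Throughout, $T\ge n\ge3$ and $1\le m<k\le n$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $F$ in upper bounds, and on $(F,\rho)$ in lower bounds.

Let $\xi$ be a random variable with distribution function $F$ and density $f$. We assume that $F$ is *regular*:

- **(A1)** $f$ is positive and continuous, and $(1+|x|)f(x)$ is bounded.
- **(A2)** $KL(\xi\,\|\,u+e^\tau\xi)\le C(u^2+\tau^2)$ for $|u|,|\tau|\le3$.

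**Definition 1 (Location–scale model).** Fix $F$ and $\rho\in(0,1]$, both known to the learner. An instance gives item $i$ an unknown pair $(\mu_i,\tau_i)\in[0,1]\times[-\rho,\rho]$. Its *value* is $\mu_i$ and its *scale* is $\sigma_i=e^{\tau_i}$. In each round its utility is $X_i=\mu_i+\sigma_i\xi_i$, where the $\xi_i$ are fresh independent copies of $\xi$.

*Logit noise* means the mean-zero Gumbel law $F(x)=\exp(-e^{-x-\gamma})$, where $\gamma$ is Euler's constant. With logit noise, the instances with $\tau\equiv0$ are the MNL models with parameters $\theta_i=e^{\mu_i}$. Logit and Gaussian noise are both regular. For each of them the divergence in (A2) is smooth, nonnegative and zero at the origin.

**Definition 2 (Balanced noise).** Let $p(u,\tau)=\Pr(u+e^\tau\xi>\xi')$, where $\xi'$ is an independent copy of $\xi$. The noise is *balanced* if $p(0,\tau)=\frac12$ for all $|\tau|\le2\rho$, and *unbalanced* otherwise.

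Every symmetric law is balanced. Logit noise is unbalanced for every $\rho$, since $\partial_\tau p(0,0)=(\ln2-1)/4$.

**Remark 1.** Taking the mean as the value is not the cause of this imbalance. No translate of the Gumbel law is balanced (Appendix B.2). The unbalanced row of the table therefore also applies when items are valued by their mode or by any fixed quantile.

### 2.1 Feedback models

On playing a set $S$ of distinct items, the learner receives **Top-$m$-ranking Feedback**: the $\min(m,|S|)$ items of highest utility, in order. The case $m=1$ is **Winner Feedback**. A set of at most $m+1$ items is ranked completely.

Let $w_i^S$ be the probability that $i$ wins in $S$, and put $p_{ij}=w_i^{\{i,j\}}$.

### 2.2 Decisions and Regret

Except when constructing hard instances, we label items so that $\mu_1\ge\dots\ge\mu_n$. Put $\Delta_i=\mu_1-\mu_i$.

**(1). Winner-regret.** The learner plays sets with $1\le|S_t|\le k$, and
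$$R_T^1=\sum_{t=1}^T\frac1{|S_t|}\sum_{i\in S_t}\Delta_i .$$

**(2). Top-$k$-regret.** The learner plays sets with $|S_t|=k<n$, and
$$R_T^k=\sum_{t=1}^T\frac1k\Big(\sum_{i\le k}\mu_i-\sum_{i\in S_t}\mu_i\Big).$$
It sees full rankings, except in Sec. 4.3.

Measuring value by $\theta_i=e^{\mu_i}$, as Saha and Gopalan do, changes either regret by a factor of at most $e$. We write $\mathcal R_T^1$ and $\mathcal R_T^k$ for the minimax expected regrets over the instances of Definition 1.

### 2.3 What three items reveal

Rankings are unchanged by a common increasing affine map of the utilities. For three items $a,b,i$, the ranking law therefore depends only on
$$z=(v_b,\ \tau_b-\tau_a,\ v_i,\ \tau_i-\tau_a),\qquad v_j=\frac{\mu_j-\mu_a}{\sigma_a}.$$
This vector lies in $K=([-e,e]\times[-2,2])^2$. Let $\Psi(z)\in[0,1]^6$ list the three pairwise probabilities and the three winning probabilities of the triple.

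**Theorem 3 (Identification from triples).** *For every regular $F$, the map $\Psi$ is injective on $\mathbb R^4$ and has injective derivative everywhere. Consequently, there is $\Lambda=\Lambda(F)$ such that*
$$\|z-z'\|_\infty\le\Lambda\|\Psi(z)-\Psi(z')\|_\infty\qquad\text{for all }z,z'\in K.$$

**Proof sketch.** Make the two rivals of an item less noisy, and shift them so that its chance of beating each is unchanged. Its two wins become more strongly correlated, so its chance of beating both strictly increases. Any two different models with equal pairwise probabilities are related in this way for some item (Appendix B.1). $\square$

## 3 Minimising Winner-regret

### 3.1 Lower bounds on Winner-regret

**Definition 4 (No-regret algorithm).** An algorithm, which may know $T$, is *No-regret* if its expected regret is $o(T^\alpha)$ for every $\alpha>0$ on every instance of Definition 1.

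**Theorem 5 (Winner-regret: minimax lower bounds).**

*(a) $\mathcal R_T^1\ge c\sqrt{nT/\kappa}$, where $\kappa=m$ for logit noise and $\kappa=k$ otherwise.*

*(b) For unbalanced noise, $\mathcal R_T^1\ge cT^{2/3}$ for all $k$ and $m$.*

*(c) For unbalanced noise and $k=2$, $\mathcal R_T^1\ge cT$.*

**Theorem 6 (Winner-regret: lower bound on MNL instances).** *With logit noise, every No-regret algorithm satisfies, on every instance with $\tau\equiv0$ and $1>\mu_1>\mu_2$,*
$$\liminf_{T\to\infty}\frac{\mathbf E[R_T^1]}{\ln T}\ge c\Big(\frac{\Delta_3}{\Delta_2^2}+\frac1m\sum_{i=2}^n\frac1{\Delta_i}\Big).$$

**Proof sketch.** Raise item 2 above item 1, and adjust its scale so that $p_{12}$ is unchanged. Only sets containing a third item can detect the change. Each such set gives information $O(\Delta_2^2)$ and costs at least $\Delta_3/3$. Taking $\Delta_2\approx T^{-1/3}$ gives Thm. 5(b). Details are in Appendices C.2 and C.3. $\square$

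### 3.2 An order-optimal algorithm for Winner-regret

The algorithm *Anchor-Elim* (Alg. 1, Appendix C.1) eliminates items in phases of increasing accuracy. It rests on three ideas.

**(1). Two common anchors.** Two surviving items, the *anchors*, are placed in every group played during a phase. By Thm. 3, all values can then be estimated in one common unit.

**(2). Recalling an eliminated item.** When two contenders remain, they duel if the noise is balanced. Otherwise the algorithm brings back one of the last items eliminated, whose gap is $O(\Delta_3)$.

**(3). Stopping early.** The recalled item is used only while its cost is below the cost of choosing the wrong contender.

**Theorem 7 (Winner-regret: upper bounds).** *There are algorithms with the following guarantees. The gap-dependent bounds assume $\Delta_2>0$.*

*(a) For unbalanced noise and $k\ge3$,*
$$\mathbf E[R_T^1]\le C\min\Big\{\Big(\frac{\Delta_3}{\Delta_2^2}+\frac1m\sum_{i=2}^n\frac1{\Delta_i}\Big)\ln T,\ \ \sqrt{\frac{nT\ln T}{m}}+T^{2/3}\ln^{1/3}T\Big\}.$$

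*(b) For balanced noise and $k\ge3$,*
$$\mathbf E[R_T^1]\le C\min\Big\{\Big(\frac1{\Delta_2}+\frac1m\sum_{i=2}^n\frac1{\Delta_i}\Big)\ln T,\ \ \sqrt{\frac{nT\ln T}{m}}\Big\}.$$

*(c) For balanced noise and $k=2$, $\mathbf E[R_T^1]\le C\sqrt{nT\ln T}$.*

Part (a) matches Thm. 6 up to a constant. We can also say how much inequality of scales is needed to change the rate.

**Corollary 8.** *For logit noise and $k\ge3$, with constants independent of $\rho$,*
$$\mathcal R_T^1=\tilde\Theta\Big(\sqrt{nT/m}+\min\{\rho T,\ T^{2/3}\}\Big).$$

**Remark 2.** Scale differences of order $T^{-1/3}$ already produce the full $T^{2/3}$ term, and longer rankings do not reduce it. This term comes from the rule that played items are distinct. If an item could be entered twice with independent noise, a copy of a contender could serve as the third item.

## 4 Minimising Top-$k$-regret

### 4.1 Lower bounds on Top-$k$-regret

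**Theorem 9 (Top-$k$-regret: lower bounds).**

*(a) $\mathcal R_T^k\ge c(n-k)\sqrt{T/(nk)}$. Moreover, on every instance with $1>\mu_k>\mu_{k+1}$, every No-regret algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbf E[R_T^k]}{\ln T}\ge\frac ck\sum_{j>k}\frac1{\mu_k-\mu_j}.$$

*(b) For $k=2$ and every regular noise law, $\mathcal R_T^k\ge cn^{1/3}T^{2/3}$.*

*(c) For $k=2$ and unbalanced noise, $\mathcal R_T^k\ge cT$.*

**Proof sketch.** For (b), let one item be clearly best. Even with symmetric noise, a contender can improve its record against this item by being noisier. The contenders must therefore meet each other, and each meeting leaves the best item out (Appendix D.1). $\square$

### 4.2 An order-optimal algorithm for Top-$k$-regret

**Main idea.** *Anchor-Select* (Alg. 2, Appendix D.2) accepts and rejects items in phases. Accepted items are played in every round, and undecided items rotate through the other slots. For $k\ge3$, two anchors can stay in place during this rotation.

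**Theorem 10 (Top-$k$-regret: upper bounds).**

*(a) For every regular noise law and $k\ge3$, Anchor-Select satisfies*
$$\mathbf E[R_T^k]\le C\min\Big\{\frac{\ln T}{k}\sum_{j>k}\frac1{\mu_k-\mu_j},\ \ (n-k)\sqrt{\frac{T\ln T}{nk}}\Big\}.$$

*(b) For balanced noise and $k=2$, $\mathcal R_T^k\le C(n\ln T)^{1/3}T^{2/3}$.*

**Remark 3.** Part (a) is $O\big(\frac{n-k}{k(\mu_k-\mu_{k+1})}\ln T\big)$, the rate that Saha and Gopalan obtain for MNL. For bounded parameters and $k\ge3$, this rate thus needs neither independence of irrelevant alternatives nor agreement between pairwise majorities and values.

### 4.3 Shorter rankings and correlated noise

Under MNL, winning probabilities alone determine the relative values in a set. In any neighbourhood of MNL, the learner needs second choices too.

**Theorem 11 (The value of second choices).** *Consider logit noise, $k\ge3$, and Top-$k$-regret with Top-$m$-ranking Feedback.*

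*(a) If $m=1$, then $\mathcal R_T^k\ge c_{k,\rho}T$ for every $\rho>0$.*

*(b) There is $\rho_k>0$ such that, for $\rho\le\rho_k$ and $m\ge2$, the bounds of Thm. 10(a) are attainable with $C$ depending on $k$.*

**Corollary 12 (Multinomial probit).** *Let the utility vector be $N(\mu,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[e^{-2\rho},e^{2\rho}]$. The upper bounds of Thms. 7(b,c) and 10 hold, as do the minimax lower bounds of Thms. 5(a) and 9(a,b).*

## 5 Conclusion and Future Work

With unequal noise levels, the regret exponent is determined by whether the items needed to compare two contenders are items that the learner wants to play anyway.

Some questions remain open. For noise other than logit and $m\ll k$, our Winner-regret bounds differ by a factor $\sqrt{k/m}$. Theorem 11(b) is proved only near the MNL model. The constant $\Lambda$ comes from compactness and is not explicit. It would also be interesting to find the set size needed when items differ in skewness as well as scale.

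---

# Supplementary Material

## A Related Works

Item-specific noise levels go back to Case III of Thurstone (1927). The Gumbel version is the heteroscedastic extreme value model of Bhat (1995). Mao et al. (2013) give empirical evidence that equal variances are a serious restriction for human rankings.

Beyond MNL, Saha and Gopalan (2020) and Alovisetti et al. (2026) study PAC learning with identically distributed noise. Agarwal et al. (2020) minimise regret when one item is the likeliest winner of every set containing it. Our best item need not have this property. Cesa-Bianchi and Papini (2026) prove linear regret bounds for several winner-feedback problems, in a setting with adversarial rewards.

Cherapanamjeri et al. (2025) show that triples identify the correlated probit model and that pairs do not. Their work covers Gaussian identification in Thm. 3, and supplies the identification step of Cor. 12. It does not treat other noise laws or regret.

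The general mechanism behind $T^{2/3}$ rates, in which near-optimal actions can be separated only by a costly action, is known from partial monitoring (Bartók et al., 2011). We also use phased elimination (Auer and Ortner, 2010), successive acceptance and rejection (Bubeck et al., 2013), and a sequential scan (Falahatgar et al., 2017). The averaging over $k$-sets in Appendix D.1 follows Lattimore et al. (2018). Comparing candidates through common opponents appears in the Top-$k$ algorithm of Saha and Gopalan (2019).

## B Properties of the Location–Scale Model

Put $u_j=(\mu_j-\mu_i)/\sigma_i$ and $\omega_j=\tau_j-\tau_i$. Then
$$w_i^S=\mathbf E\prod_{j\in S\setminus\{i\}}F\big((\xi-u_j)e^{-\omega_j}\big).\tag{1}$$
A factor $F(y)$ has partial derivatives $-e^{-\omega_j}f(y)$ and $-yf(y)$. By (A1) and dominated convergence, $w_i^S$ is a $C^1$ function of the parameters. In particular, $p$ is $C^1$ and $\partial_up>0$. Hence, for some $c_0=c_0(F)>0$,
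$$p_{ij}-p(0,\tau_i-\tau_j)\ \text{ has the sign of }\mu_i-\mu_j\text{ and modulus at least }c_0|\mu_i-\mu_j|.\tag{2}$$

### B.1 Proof of Thm. 3

**Lemma 13.** *Let $\Psi$ be $C^1$ near a compact set $K\subset\mathbb R^d$. Suppose it is injective on $K$ and has injective derivative at each point of $K$. Then, for some $\Lambda$, we have $\|z-z'\|\le\Lambda\|\Psi(z)-\Psi(z')\|$ on a neighbourhood of $K$.*

*Proof.* Otherwise there are $z_s\ne z_s'$ approaching $K$ with $\|\Psi(z_s)-\Psi(z_s')\|/\|z_s-z_s'\|\to0$. Along a subsequence, both converge in $K$, and $(z_s-z_s')/\|z_s-z_s'\|$ converges to a unit vector $y$. Injectivity forces a common limit $z$. Continuity of the derivative then gives $D\Psi(z)y=0$, a contradiction. $\square$

We use a classical single-crossing argument (cf. Karlin and Novikoff, 1963). Call a bounded continuous function $D$ *rising* if it has everywhere the sign of some affine function of nonnegative slope. If $D$ is rising, $\mathbf ED(\xi)=0$, and $G$ is bounded and strictly increasing, then
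$$\mathbf E[D(\xi)G(\xi)]\ge0,\quad\text{with equality only if }D\equiv0.\tag{3}$$
Indeed, if $D\not\equiv0$, it changes sign at some $x_0$. The expectation equals $\mathbf E[D(\xi)(G(\xi)-G(x_0))]$, whose integrand is positive away from $x_0$.

**Injectivity.** Take two models of the triple, primed and unprimed, with the same $\Psi$. Relabel the items as $i,j,l$ so that $i$ maximises $\sigma_i'/\sigma_i$. Apply an affine map to each model so that $X_i=\xi$ in both. Then $\sigma_j'\le\sigma_j$ and $\sigma_l'\le\sigma_l$.

Let $F_j,F_j'$ be the distribution functions of item $j$, and put $D_j=F_j'-F_j$. This function has the sign of
$$\frac{x-\mu_j'}{\sigma_j'}-\frac{x-\mu_j}{\sigma_j},$$
so it is rising. Also $\mathbf ED_j(\xi)=p_{ij}'-p_{ij}=0$. The same holds for $D_l$. Since $i$ wins the triple equally often in both models,
$$0=\mathbf E[F_j'F_l'-F_jF_l]=\mathbf E[D_jF_l']+\mathbf E[D_lF_j].$$
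By (3), $D_j\equiv D_l\equiv0$. The normalised models coincide, so $z=z'$.

**The derivative.** Move $z$ with a velocity $\dot z$ such that $\dot\Psi=0$. Choose $i$ to maximise $\dot\tau_i$, and use the coordinates of (1). Then $\dot\omega_j,\dot\omega_l\le0$. With $y=(x-u_j)e^{-\omega_j}$, the function
$$D_j(x):=\dot F_j(x)=f(y)\big(-\dot u_je^{-\omega_j}-\dot\omega_jy\big)$$
is rising and has mean $\dot p_{ij}=0$. The same holds for $D_l$. Differentiating the probability that $i$ wins the triple gives
$$0=\mathbf E[D_jF_l]+\mathbf E[D_lF_j].$$
By (3), $\dot u_j=\dot\omega_j=\dot u_l=\dot\omega_l=0$. Since $z$ is a smooth function of these four coordinates, $\dot z=0$. Lemma 13 completes the proof. $\square$

### B.2 Logit noise

Perturb an MNL instance with velocities $(\dot\mu_i,\dot\tau_i)$. Put $h_i(x)=\dot\mu_i+\dot\tau_i(x-\mu_i)$ and $\theta_S=\sum_{i\in S}\theta_i$, and let $f_i$ be the density of $X_i$. Differentiating (1) gives
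$$\dot w_i^S=\sum_{j\in S\setminus\{i\}}\int(h_i-h_j)f_if_j\prod_{l\in S\setminus\{i,j\}}F_l\,dx .$$
Substitute $y=e^{-x-\gamma}$, so that $F_l=e^{-\theta_ly}$ and $f_l=\theta_lye^{-\theta_ly}$. Under the density $\theta_S^2ye^{-\theta_Sy}$, the mean of $x=-\ln y-\gamma$ is $\ln\theta_S-1$. Since the $h_i$ are affine,
$$\dot w_i^S=\sum_{j\in S}\frac{\theta_i\theta_j}{\theta_S^2}\big(h_i(x_S)-h_j(x_S)\big),\qquad x_S=\ln\theta_S-1.\tag{4}$$
In particular, $\partial_\tau p(0,0)=(\ln2-1)/4$.

For Remark 1, take a general translate $F(x)=\exp(-\lambda e^{-x})$. The same calculation gives $\partial_\tau p(0,0)=(\ln(2\lambda)-1+\gamma)/4$, so balance requires $2\lambda=e^{1-\gamma}$. Also
$$p(0,\ln s)=\lambda\int_0^\infty e^{-\lambda(y+y^s)}dy$$
is analytic for $0<\operatorname{Re}s<1$, and tends to $e^{-\lambda}$ as $s\downarrow0$. By the identity theorem, balance requires $\lambda=\ln2$ as well. These conditions conflict, since $2\ln2<1.4<e^{1-\gamma}$.

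### B.3 Tools for the lower bounds

**Lemma 14 (A change of scale hides a change of value).** *Let $\phi$ be $C^1$ with $\partial_\tau\phi(u_0,\tau_0)\ne0$. There are $\delta_0,C_0>0$ such that, for all $u,u'$ within $\delta_0$ of $u_0$, some $\tau'$ satisfies*
$$\phi(u',\tau')=\phi(u,\tau_0),\qquad|\tau'-\tau_0|\le C_0|u'-u|.$$

*Proof.* Near $(u_0,\tau_0)$ we have $|\partial_u\phi|\le C$ and $|\partial_\tau\phi|\ge c$. Apply the intermediate value theorem to $\phi(u',\cdot)$, with $C_0=C/c$. $\square$

Write $KL_S(\nu,\nu')$ for the divergence between the feedback laws on $S$ under instances $\nu$ and $\nu'$.

**Lemma 15.** *(a) If each parameter of $\nu'$ is within $\delta$ of that of $\nu$, then $KL_S(\nu,\nu')$ is at most $C\delta^2$ times the number of changed items in $S$.*

*(b) If $\nu$ has $\tau\equiv0$ and $\nu'$ only raises $\mu_j$ by $\delta$, then $KL_S(\nu,\nu')\le C\kappa\delta^2\,\mathbf 1(j\in S)/|S|$, with $\kappa$ as in Thm. 5.*

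*Proof.* The feedback is a function of independent utilities, so (a) follows from (A2) and data processing. Part (b) with $\kappa=k$ follows from (a).

For logit noise, the feedback consists of successive MNL draws without replacement. A draw that selects $j$ with probability $q$ contributes divergence
$$\ln\big(1+q(e^\delta-1)\big)-q\delta\le q\delta^2 .$$
By the chain rule, $KL_S\le\delta^2\Pr_\nu(j\text{ is listed})$. If $|S|>2m$, every draw has $q\le2e/|S|$, so this probability is at most $2em/|S|$. The same bound is trivial if $|S|\le2m$. $\square$

Let $P_\nu$ be the law of the history and $R(\nu)$ the expected regret. We use three standard facts (Lattimore and Szepesvári, 2020, Chs. 14–15):

- $KL(P_\nu\|P_{\nu'})=\mathbf E_\nu\sum_tKL_{S_t}(\nu,\nu')$.
- $P(E^c)+Q(E)\ge\frac12e^{-KL(P\|Q)}$ for every event $E$.
- $|\mathbf E_PZ-\mathbf E_QZ|\le\sqrt{KL(P\|Q)/2}$ for $Z\in[0,1]$ (Pinsker's inequality).

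Suppose that every set outside a family $\mathcal O$ has regret at least $g$ under $\nu$, and every set in $\mathcal O$ has regret at least $g$ under $\nu'$. Taking $E$ to be the event that at least half the plays lie in $\mathcal O$ gives
$$R(\nu)+R(\nu')\ge\tfrac14gT\,e^{-KL(P_\nu\|P_{\nu'})}.\tag{5}$$
Hence, if $\nu$ and $\nu'$ share no optimal set, a No-regret algorithm satisfies
$$KL(P_\nu\|P_{\nu'})\ge(1-o(1))\ln T.\tag{6}$$
For $J$ alternatives $\nu_j$ and variables $Z_j\in[0,1]$, Pinsker's and Jensen's inequalities give
$$\frac1J\sum_j\mathbf E_{\nu_j}Z_j\le\frac1J\sum_j\mathbf E_{\nu_0}Z_j+\sqrt{\frac1{2J}\sum_jKL(P_{\nu_0}\|P_{\nu_j})}.\tag{7}$$

### B.4 Tools for the upper bounds

For $\epsilon\le1$, put $N(\epsilon)=\lceil C_1\epsilon^{-2}\ln T\rceil$. The algorithms use three routines, in which $i\rhd j$ means that $i$ is declared better than $j$.

- **Measure$(V,\epsilon)$.** Here $|V|\ge3$, and two items $a,b\in V$ are the anchors. The calling algorithm plays sets so that, for each $i\in V\setminus\{a,b\}$, every coordinate of $\Psi$ for $(a,b,i)$ is estimated from $N(\epsilon)$ plays. Choose $\hat z\in K$ to minimise $\|\Psi(\hat z)-\hat\Psi\|_\infty$, and read off $\hat v_i$. Put $\hat v_a=0$, and take $\hat v_b$ from any one triple. Declare $i\rhd j$ if $\hat v_i-\hat v_j>\epsilon/5$.
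- **Duel$(\{i,j\},\epsilon)$.** Play the pair $N(\epsilon)$ times. Declare $i\rhd j$ if $\hat p_{ij}>\frac12+c_0\epsilon/2$, and symmetrically for $j\rhd i$.
- **Scan$(U,\epsilon)$.** Hold one item of $U$, and let the others duel the held item in turn. A challenger takes its place when declared better. Return the last item held.

**Lemma 16.** *For a suitable $C_1=C_1(F)$, the following hold for all calls with probability at least $1-6T^{-3}$.*

*(a) For Measure: $\mu_i-\mu_j>\epsilon\ \Rightarrow\ i\rhd j\ \Rightarrow\ \mu_i-\mu_j>\epsilon/45$.*

*(b) For Duel with balanced noise: $\mu_i-\mu_j>\epsilon\ \Rightarrow\ i\rhd j\ \Rightarrow\ \mu_i>\mu_j$.*

*(c) With balanced noise, Scan returns an item within $\epsilon$ of the best in $U$.*

*Proof.* At most $T$ calls of Measure or Duel begin, and each uses at most $6n\le6T$ empirical frequencies. By Hoeffding's inequality, conditionally on the past, each frequency has error at most $\epsilon\min\{\frac1{30\Lambda},\frac{c_0}2\}$ except with probability $T^{-5}$.

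On this event, Thm. 3 gives $|\hat v_i-v_i|\le\epsilon/15$. Part (a) follows because $\frac13<\sigma_a<3$. Part (b) follows from (2). For (c), the held value never decreases, and it is within $\epsilon$ of the best once the best item has been considered. $\square$

All upper bounds below are proved on this event. Its complement adds at most $6T^{-2}$ to the expected regret, which the stated bounds absorb.

Phase $\ell$ uses accuracy $\epsilon_\ell=2^{-\ell}$. Suppose it costs at most $M/\epsilon_\ell$ in total and at most $M'\epsilon_\ell$ per round. Splitting the phases at accuracy $\sqrt{M/(M'T)}$ bounds their total cost by
$$3\sqrt{MM'T}.\tag{8}$$

## C Supplementary for Sec. 3

### C.1 Algorithm pseudocode for Winner-regret

**Algorithm 1: Anchor-Elim** ($k\ge3$). Start with $U=[n]$. For $\ell=1,2,\dots$:

1. If $|U|=1$, play $U$ until the horizon.
2. If $|U|\ge3$, set $W\leftarrow U$ and $\eta\leftarrow\epsilon_\ell$, and call Measure$(U,\epsilon_\ell)$.
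3. If $|U|=2$ and the noise is balanced, call Duel$(U,\epsilon_\ell)$.
4. If $|U|=2$ and the noise is unbalanced:
   - if $\epsilon_\ell^3T\ge\eta\ln T$, call Measure$(U\cup\{l\},\epsilon_\ell)$ for some $l\in W\setminus U$;
   - otherwise play one item of $U$ alone until the horizon.
5. Delete each $j\in U$ such that $i\rhd j$ for some $i\in U$.

To run Measure$(V,\epsilon)$ when $m\ge2$, split the non-anchors into groups of at most $m-1$ items. Play each group together with both anchors, which gives complete rankings. When $m=1$, play each triple $\{a,b,i\}$ and its three pairs. In both cases, at most $1+4(|V|-2)/m$ sets are played, each $N(\epsilon)$ times.

### C.2 Proof of Thm. 5

**(a)** In $\nu_0$ every item is $(\frac12,0)$. The instance $\nu_j$ raises $\mu_j$ by $\delta=c\sqrt{n/(\kappa T)}$. Lemma 15(b) gives
$$\sum_jKL(P_{\nu_0}\|P_{\nu_j})\le C\kappa\delta^2T.$$
Let $Z_j$ be the fraction of rounds with $S_t=\{j\}$. For small $c$, the right side of (7) is at most $\frac34$. Under $\nu_j$, every other set costs at least $\delta/2$. So some $j$ has $R(\nu_j)\ge\delta T/8$.

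**(b)** We have $p(0,0)=\frac12$ and the noise is unbalanced, so $\partial_\tau p(0,\tau_0)\ne0$ for some $|\tau_0|<2\rho$. Let item 1 be $(\frac12,-\tau_0/2)$. For small $\delta$, Lemma 14 gives admissible parameters $(\frac12\pm\delta,\tau_\pm)$ for item 2, with $|\tau_\pm-\tau_0/2|\le C\delta$ and the same $p_{21}$ for both signs. Let all other items be $(0,0)$, and call the two instances $\nu_\pm$.

Subsets of $\{1,2\}$ have the same feedback law in both instances. Every other set has divergence at most $C\delta^2$. It also costs at least $\frac16$ under $\nu_+$, because at least a third of its items have value $0$. Thus $KL(P_{\nu_+}\|P_{\nu_-})\le C\delta^2R(\nu_+)$.

Apply (5) with $\mathcal O=\{\{2\}\}$ and $g=\delta/2$:
$$R(\nu_+)+R(\nu_-)\ge\tfrac18\delta T\,e^{-C\delta^2R(\nu_+)}.$$
If $\delta\le T^{-1/3}$, then either $R(\nu_+)\ge\delta T$ or the exponent is bounded. In both cases,
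$$\max_\pm R(\nu_\pm)\ge c\,\delta T.\tag{9}$$
Take $\delta=cT^{-1/3}$.

**(c)** Use items 1 and 2 from (b) with a small fixed $\delta$, and make all other items copies of item 1. Every pair now has the same feedback law under $\nu_+$ and $\nu_-$. Inequality (5) applies with zero divergence. $\square$

### C.3 Proof of Thm. 6

Let $\nu$ be the given instance, and put $\beta=\min\{\Delta_2,1-\mu_1\}$. For $j\ge2$, raise $\mu_j$ to $\mu_1+\beta$, a change of at most $2\Delta_j$. Lemma 15(b) and (6) give
$$\mathbf E\sum_t\frac{\mathbf 1(j\in S_t)}{|S_t|}\ge\frac{(c-o(1))\ln T}{m\Delta_j^2}.$$
Multiplying by $\Delta_j$ and summing over $j$ gives the second term of the theorem.

For the first term, suppose that $\Delta_2\le c_1\rho$, where $c_1$ is a small absolute constant. Lemma 14 at $(0,0)$ gives $\tau'$ with
$$p(\beta,\tau')=p(-\Delta_2,0),\qquad|\tau'|\le C\Delta_2\le\rho.$$
Obtain $\nu'$ by replacing item 2 with $(\mu_1+\beta,\tau')$. A set with positive divergence must contain an item outside $\{1,2\}$, and hence costs at least $\Delta_3/3$. Therefore
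$$KL(P_\nu\|P_{\nu'})\le C\Delta_2^2\,R(\nu)/\Delta_3,$$
and (6) gives the first term.

If $\Delta_2>c_1\rho$, raise only $\mu_2$, to $\mu_1+\beta$. Every set containing item 2 costs at least $\Delta_2/2$. So (6) gives the coefficient $c/\Delta_2\ge cc_1\rho\,\Delta_3/\Delta_2^2$.

Averaging the bounds for the two terms proves the theorem. $\square$

### C.4 Proof of Thm. 7

Let $k\ge3$. By Lemma 16, item 1 is never deleted. Every item that survives phase $\ell$ therefore has gap at most $\epsilon_\ell$. So during phase $\ell$, all items of $U$ have gap at most $2\epsilon_\ell$.

**Phases with $|U|\ge3$.** Such a phase costs at most
$$\frac{C\ln T}{\epsilon_\ell}\Big(1+\frac{|U|-2}m\Big).$$
It occurs only if $\Delta_3\le2\epsilon_\ell$, and then $|U|-2\le\#\{i\ge3:\Delta_i\le2\epsilon_\ell\}$. Summing the geometric series bounds the total cost of these phases by
$$C\Big(\frac1{\Delta_3}+\frac1m\sum_{i\ge3}\frac1{\Delta_i}\Big)\ln T.$$
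By (8), it is also at most $C\sqrt{nT\ln T/m}$.

**Phases with $|U|=2$, balanced noise.** Each costs at most $C\ln T/\epsilon_\ell$ and requires $\Delta_2\le2\epsilon_\ell$. Their total is at most $C\min\{\ln T/\Delta_2,\sqrt{T\ln T}\}$. This proves (b).

**Phases with $|U|=2$, unbalanced noise.** Every item of $W$ has gap at most $2\eta$. One of the items $1,2,3$ has been deleted by a call of Measure whose accuracy parameter was at least $\eta$. Lemma 16(a) therefore gives $\eta\le45\Delta_3$.

A measuring phase costs at most $C\eta\ln T/\epsilon_\ell^2$. A phase that commits to one item costs at most
$$2\epsilon_\ell T\le2\eta\ln T/\epsilon_\ell^2.$$
Both kinds require $\Delta_2\le2\epsilon_\ell$, so their total is at most $C\Delta_3\ln T/\Delta_2^2$. This also dominates the earlier term $\ln T/\Delta_3$.

For the gap-free bound, put $\epsilon_*=(\eta\ln T/T)^{1/3}$. Measuring phases have $\epsilon_\ell\ge\epsilon_*$, and a committing phase has $\epsilon_\ell<\epsilon_*$. The total is at most
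$$C\eta\ln T/\epsilon_*^2+2\epsilon_*T\le CT^{2/3}\ln^{1/3}T.$$
This proves (a).

**The case $k=2$.** In phase $\ell$, let $i=\text{Scan}(U,\epsilon_\ell)$. Duel $i$ against every other $j\in U$, and delete $j$ if $i\rhd j$. Once $|U|=1$, play $U$ until the horizon.

Item 1 is never deleted, and the survivors of phase $\ell$ have gap at most $2\epsilon_\ell$. Phase $\ell$ thus has at most $2nN(\epsilon_\ell)$ rounds, each costing at most $4\epsilon_\ell$. Now (8) proves (c). $\square$

### C.5 Proof of Cor. 8

For logit noise, the construction in Appendix C.2(b) works with $\tau_0=0$, absolute constants, and any $\delta\le c\rho$. Taking $\delta=c\min\{\rho,T^{-1/3}\}$ in (9) and combining with Thm. 5(a) gives the lower bound.

For the upper bound, use Thm. 7(a) if $\rho\ge T^{-1/3}$. Otherwise run Alg. 1 with step 3 in place of step 4, and work on the event from the proof of Lemma 16. We have $|p(0,\tau_i-\tau_j)-\frac12|\le C\rho$. By (2), a duel that declares $i\rhd j$ implies $\mu_i\ge\mu_j-C\rho$. A duel with no declaration implies $|\mu_i-\mu_j|\le\epsilon_\ell+C\rho$. The proof of Thm. 7(b) therefore holds with an extra cost of $C\rho$ per round. $\square$

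## D Supplementary for Sec. 4

### D.1 Proof of Thm. 9

**(a), gap-dependent bound.** For $j>k$, raise $\mu_j$ to $\mu_k+\min\{\mu_k-\mu_j,\,1-\mu_k\}$. The set $[k]$ is then no longer optimal. By Lemma 15(a) and (6), item $j$ is played at least $(c-o(1))\ln T/(\mu_k-\mu_j)^2$ times in expectation. Each of these plays contributes at least $(\mu_k-\mu_j)/k$ to the regret. Sum over $j$.

**(a), minimax bound.** Let $\nu_H$ have $\tau\equiv0$, with value $\frac12+\delta$ on $H$ and $\frac12$ elsewhere.

*Case 1: $n\ge3k$.* Put $\delta=c\sqrt{n/(kT)}$ and fix a set $H'$ of size $k-1$. Apply (7) to $\nu_{H'}$ and the $J=n-k+1\ge2k$ alternatives $\nu_{H'\cup\{j\}}$. Let $Z_j$ be the fraction of rounds in which $j$ is played. We have $\sum_jZ_j\le k$, and the divergences sum to at most $C\delta^2kT$. So the right side of (7) is at most $\frac34$ for small $c$.

Now average over $H'$. For a uniform $k$-set $H$ and a uniform $j\in H$, the mean of $\mathbf E_{\nu_H}Z_j$ is at most $\frac34$. Since
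$$R(\nu_H)=\frac{\delta T}k\sum_{j\in H}(1-\mathbf E_{\nu_H}Z_j),$$
some $H$ has regret at least $\delta T/4\ge c\sqrt{nT/k}$.

*Case 2: $n<3k$.* Put $\delta=c/\sqrt T$ and $d=\min\{k,n-k\}\ge(n-k)/2$. Let $H$ consist of $k-d$ fixed items and one uniformly chosen item from each of $d$ further disjoint pairs. A round costs $\frac\delta{2k}|S_t\triangle H|$.

Fix a pair, and let $Z$ be the time average of the fraction of that pair lying in $S_t\triangle H$. Let $\tilde H$ switch the choice in this pair. The corresponding quantity for $\tilde H$ is $1-Z$. For small $c$, Lemma 15(a) and Pinsker's inequality give
$$\mathbf E_{\nu_H}Z+\mathbf E_{\nu_{\tilde H}}(1-Z)\ge\tfrac12.$$
Each pair thus contributes at least $\delta T/(4k)$ to the average regret. The total is at least $c(n-k)\sqrt T/k$, which suffices.

**(b)** We first claim that $\partial_\tau p(u_0,\tau_0)\ne0$ for some $u_0\in(-\frac14,0)$ and $|\tau_0|<\rho$. Otherwise $p$ would not depend on $\tau$ in this region. By continuity, $\partial_up(0,\tau)$ would then be a positive constant for $|\tau|<\rho$. But exchanging the two items gives $p(u,\tau)=1-p(-ue^{-\tau},-\tau)$, and so
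$$\partial_up(0,\tau)=e^{-\tau}\,\partial_up(0,-\tau),$$
a contradiction.

In $\nu_0$, item 1 is $(\frac12,0)$ and all others are $(\frac12+u_0,\tau_0)$. Put $\delta=c(n/T)^{1/3}$, with $c$ small enough that $\delta\le|u_0|$. For $j\ge2$, the instance $\nu_j$ raises $\mu_j$ by $\delta$. By Lemma 14, it also changes $\tau_j$ by at most $C\delta$ so that $p_{j1}$ is unchanged.

Only pairs that contain $j$ and omit item 1 distinguish $\nu_j$ from $\nu_0$. Each pair omitting item 1 costs $|u_0|/2$ under $\nu_0$. Hence
$$\sum_jKL(P_{\nu_0}\|P_{\nu_j})\le C\delta^2R(\nu_0).$$

If $R(\nu_0)\ge\delta T$, we are done. Otherwise let $Z_j$ be the fraction of rounds with $S_t=\{1,j\}$. The right side of (7) is at most $\frac12+\sqrt{C\delta^3T/n}\le\frac34$ for small $c$. Every other pair costs at least $\delta/2$ under $\nu_j$. So some $j$ has $R(\nu_j)\ge\delta T/8$.

**(c)** Use the two indistinguishable instances of Appendix C.2(c). Apply (5), with $\mathcal O$ the pairs containing item 2 and $g=\delta/2$. $\square$

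### D.2 Algorithm pseudocode for Top-$k$-regret

**Algorithm 2: Anchor-Select** ($k\ge3$). Start with accepted set $A=\emptyset$ and undecided set $U=[n]$. For $\ell=1,2,\dots$:

1. Put $r=k-|A|$ and $d=|U|-r$. If $r=0$, play $A$ until the horizon. If $d=0$, play $A\cup U$ until the horizon.
2. Put $q=\min\{r,k-2\}$. Choose $Q\subseteq B\subset U$ with $|Q|=q$ and $|B|=r$. Choose anchors $a,b\in(A\cup B)\setminus Q$.
3. Split $U\setminus B$ into $\lceil d/q\rceil$ groups of at most $q$ items. For each group, form a $k$-set from $A\cup B$ by substituting the group for equally many items of $Q$.
4. Play $A\cup B$ and each of these sets $N(\epsilon_\ell)$ times. Use the rankings in Measure$(U\cup\{a,b\},\epsilon_\ell)$.
5. Simultaneously for all $i\in U$: move $i$ to $A$ if $i\rhd j$ for at least $d$ items $j\in U$, and discard $i$ if $j\rhd i$ for at least $r$ items $j\in U$.

### D.3 Proof of Thm. 10

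**(a)** We first show by induction that $A\subseteq[k]\subseteq A\cup U$. If this holds, then $U$ has $r$ items inside $[k]$ and $d$ items outside. An item outside $[k]$ is strictly better than at most $d-1$ items of $U$, so it is not accepted. An item inside $[k]$ is strictly worse than at most $r-1$ items of $U$, so it is not discarded.

By Lemma 16(a), phase $\ell$ accepts every undecided $i$ with $\mu_i>\mu_{k+1}+\epsilon_\ell$. It discards every undecided $j$ with $\mu_j<\mu_k-\epsilon_\ell$. So during phase $\ell$, all undecided items $i\le k<j$ satisfy
$$\mu_k-\mu_j\le2\epsilon_\ell,\qquad\mu_i-\mu_j\le(\mu_i-\mu_{k+1})+(\mu_k-\mu_j)\le4\epsilon_\ell.$$

Every played set contains $A$ and lies in $A\cup U$. It has at most $\min\{r,d\}$ items outside $[k]$. Each of them displaces an undecided item of $[k]$, and so costs at most $4\epsilon_\ell/k$.

The phase uses at most $2+d/q$ sets, and $r\le3q$ because $k\ge3$. Its cost is therefore at most
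$$\min\{r,d\}\Big(2+\frac dq\Big)N(\epsilon_\ell)\frac{4\epsilon_\ell}k\le\frac{20\,d\,N(\epsilon_\ell)\,\epsilon_\ell}{k}\le\frac{Cd\ln T}{k\epsilon_\ell}.$$
Since $d\le\#\{j>k:\mu_k-\mu_j\le2\epsilon_\ell\}$, summing over $\ell$ gives the gap-dependent bound.

For the other bound, apply (8) with
$$M=\frac{C(n-k)\ln T}k,\qquad M'=\frac{4\min\{k,n-k\}}k\le\frac{8(n-k)}n.$$

**(b)** Put $\epsilon=(n\ln T/T)^{1/3}$. The claim is trivial if $\epsilon>1$. Otherwise let $i=\text{Scan}([n],\epsilon)$ and $j=\text{Scan}([n]\setminus\{i\},\epsilon)$, and then play $\{i,j\}$ until the horizon. Lemma 16(c) gives $\mu_i\ge\mu_1-\epsilon$ and $\mu_j\ge\mu_2-\epsilon$. The regret is at most $2nN(\epsilon)+\epsilon T\le C\epsilon T$. $\square$

### D.4 Proof of Thm. 11

**(a)** Let $\phi(u,\tau)$ be the probability that an item $(\frac12+u,\tau)$ beats $k-1$ items $(\frac12,0)$. By (4),
$$\partial_\tau\phi(0,0)=\frac{k-1}{k^2}(\ln k-1)\ne0.$$
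Lemma 14 gives $\delta>0$ and admissible $\tau_\pm$ with $\phi(\pm\delta,\tau_\pm)=1/k$.

In $\nu_\pm$, let item 1 be $(\frac12\pm\delta,\tau_\pm)$ and all other items $(\frac12,0)$. In both instances, the winner of every $k$-set is uniformly distributed. Apply (5), with $\mathcal O$ the sets containing item 1 and $g=\delta/k$.

**(b)** Fix a $k$-set $S$ containing the anchor $a$, and normalise $a$ to $(0,0)$. The other parameters lie in $K_\rho=([-e,e]\times[-2\rho,2\rho])^{k-1}$. First and second choices give empirical estimates of each $w_i^S$, and also of
$$w_i^{S\setminus\{l\}}=\Pr(i\text{ first})+\Pr(l\text{ first},\ i\text{ second}).$$
Let $\Psi_k$ list all these probabilities. It is injective on $K_0$, where $w_i^S/w_a^S=e^{v_i}$.

Suppose that $\dot\Psi_k=0$ at a point of $K_0$, for a velocity that may also change the scales. Let $S'$ be $S$ or some $S\setminus\{l\}$. Apply (4) to the item $i\in S'$ that maximises $h_i(x_{S'})$. Every term of the sum is nonnegative, so all $h_j$ with $j\in S'$ agree at $x_{S'}$.

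Given $i\ne a$, choose $l\in S\setminus\{a,i\}$. The affine functions $h_i$ and $h_a\equiv0$ agree at the two distinct points $x_S$ and $x_{S\setminus\{l\}}$. Hence $h_i\equiv0$, and the derivative of $\Psi_k$ is injective.

By Lemma 13, $\Psi_k$ has a Lipschitz inverse on $K_{\rho_k}$ for some $\rho_k>0$. In Measure, fit $\Psi_k$ over $K_{\rho_k}$ separately for each played set. With $C_1$ depending on $k$, Hoeffding's inequality again gives $|\hat v_i-v_i|\le\epsilon/15$ for all calls, with the probability stated in Lemma 16. The proof of Thm. 10(a) then applies unchanged. $\square$

### D.5 Proof of Cor. 12

The lower bounds hold because the class contains every instance of Definition 1 with standard Gaussian noise. For the upper bounds, it suffices to establish Lemma 16.

Let $s_{ij}$ be the standard deviation of $X_i-X_j$, so that $s_{ij}/\sqrt2\in[1/e,e]$. Then $p_{ij}=\Phi((\mu_i-\mu_j)/s_{ij})$, where $\Phi$ is the standard normal distribution function. This gives parts (b) and (c) of the lemma.

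For part (a), we follow the identification argument of Cherapanamjeri et al. (2025). Normalise a triple by taking $\mu_a$ as origin and $s_{ab}/\sqrt2$ as unit. Its parameters are two values and the shape of the triangle with sides $s_{ab},s_{ai},s_{bi}$. They range over a compact set on which this triangle is nondegenerate.

The pairwise probabilities determine the standardised differences $(\mu_i-\mu_j)/s_{ij}$. Given these, an item's winning probability is a bivariate normal probability whose correlation is the cosine of the triangle's angle at that item. Its derivative in the correlation is the bivariate normal density (Plackett, 1954), which is positive.

The six probabilities therefore determine the angles, and hence all normalised parameters, through a $C^1$ map. Lemma 13 now gives the estimate that Measure needs. The proofs of Thms. 7(b,c) and 10 use no other property of the model. $\square$
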